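\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption S}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Regret for Distributionally Ambiguous\\ Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what Bayesian optimization can guarantee when the moments of a Gaussian process prior are trusted but its Gaussianity is not. For two moments and any centered kernel on $N$ points, a single semidefinite program gives the minimax regret of the full multi-step problem to within a factor $O(\sqrt{\log N})$, whenever that regret is below a fixed fraction of the noise level. The program is a modification of Optimistic Expected Improvement, and its solution yields one batch that competes with every adaptive policy. We then find the exact regret exponents for Mat\'ern kernels of smoothness $\nu$ in dimension $n$ when all moments up to an arbitrary even order $D$ are known. With $s=\nu-n/D>0$, the simple regret after $T$ evaluations is $T^{-s/n+o(1)}$ without noise and $T^{-s/(2s+n)+o(1)}$ with noise. A uniform grid attains both exponents. Thus no fixed number of moments allows any method to converge polynomially faster than a grid, and the Gaussian rates are not recovered as $D\to\infty$. In contrast, for $\nu>2$, Gaussian marginals of a fixed finite dimension already give cumulative regret $\tilde O(\sqrt T)$.
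\end{abstract}

\section{Introduction}

An engineer tuning a costly simulation or experiment can afford only a limited number of trials. Bayesian optimization places a prior on the objective $f$, almost always a Gaussian process (GP) with mean $\mu$ and kernel $\kappa$, and lets each trial depend on earlier outcomes. When the prior is correct, this adaptivity pays well. For Brownian motion, the best fixed design of $T$ points has error of order $T^{-1/2}$ \citep{Ritter}, while adaptive methods converge faster than any power of $T$ \citep{Calvin}.

A user can often justify a mean and a kernel, which express trend, scale and smoothness. Gaussianity is usually adopted for convenience. \citet{Rontsis} proposed to discard it when scoring a batch. Their Optimistic Expected Improvement (OEI) is the best-case improvement over all distributions with the mean and covariance of the GP posterior, and it is the value of a semidefinite program (SDP). Their analysis concerns one step. They set aside the multi-step problem as intractable, and they suggest that further constraints on the distribution would bring the model closer to the Gaussian one.

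This leaves two questions. Does moment ambiguity make the multi-step problem tractable too? And how many moments must be trusted before the benefits of Bayesian optimization return? We show that, for two moments, the multi-step problem reduces to an SDP of the same kind as OEI. We also show that, for Mat\'ern kernels, no fixed number of moments is enough.

\subsection{Regret under moment ambiguity}

We maximize $f$ over a domain $\X$ that is either finite or $[0,1]^n$. A \emph{policy} $\pi$ selects $x_1,\dots,x_T$ sequentially, possibly at random. It observes $f(x_t)+\sigma z_t$, where $\sigma\ge0$ and the $z_t$ are independent standard normals, and finally recommends a point $\hat x$. Batch policies are special cases. Under a prior $\PP$, the simple and cumulative regrets are
\[
r_T(\pi,\PP)=\E\bigl[\max f-f(\hat x)\bigr],\qquad
R_T(\pi,\PP)=\sum_{t=1}^T\E\bigl[\max f-f(x_t)\bigr].
\]

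To compare whole policies we place the ambiguity on the prior. Let $\mathcal P_D(\mu,\kappa)$ be the set of laws of continuous random functions for which
\[
\E[f(x_1)\cdots f(x_j)],\qquad j\le D,\quad x_1,\dots,x_j\in\X,
\]
exist and equal their values under the GP. Repeated points are allowed. For $D=2$ this is the mean--covariance set used by \citet{Rontsis}. The quantity of interest is
\[
r_T^*=\inf_\pi\ \sup_{\PP\in\mathcal P_D(\mu,\kappa)} r_T(\pi,\PP).
\]

\subsection{Related work}

Regret theory has mostly studied two extremes. In the first, $f$ is exactly Gaussian. Cumulative regret $\tilde O(\sqrt T)$ is then attainable for Brownian motion \citep{WangTan} and, under suitable conditions, for smooth Mat\'ern priors \citep{Scarlett18,Iwazaki}. In the second, $f$ is the worst element of a norm ball. Rates are known for Mat\'ern reproducing kernel Hilbert spaces (RKHSs) \citep{Bull,Scarlett17,Vakili} and for H\"older classes \citep{WangBala,LiuWang}, and \citet{Ma} give an RKHS lower bound for general kernels. It is classical that adaptivity is of limited use on symmetric convex classes \citep{Novak}, and that convex duality produces near-optimal linear estimators on them \citep{Donoho}. Our first theorem follows that tradition.

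These worst-case lower bounds use a flat function with one small bump. They do not transfer to $\mathcal P_D$ for $D\ge4$, because fourth moments force the fine-scale energy of $f$ to concentrate and so make flat functions very unlikely. Work on misspecified priors \citep{Simchowitz,LiuDevraj} measures the error in total variation or relative entropy, which matching moments does not control. Our main lower bound instead borrows a degree-doubling step that \citet{BGP} used to construct $k$-wise independent percolation. We give a quantitative real-valued version and apply it across the scales of a GP. We know of no earlier determination of the regret exponents over $\mathcal P_D$.

\section{Distributionally ambiguous optimization over many steps}

Our results show that:
\begin{itemize}
\itemsep0.1em
\item with two moments, an SDP gives the minimax regret and a near-optimal policy;
\item with any fixed number of moments, a grid has the optimal exponent for Mat\'ern kernels; and
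\item constraints on finite-dimensional marginals restore $\tilde O(\sqrt T)$ cumulative regret.
\end{itemize}

First let $\X=\{1,\dots,N\}$ with $N\ge2$, and let $\mu=0$ and $\sigma>0$. Write $\Sigma$ for the kernel matrix and $e_i$ for the standard basis vectors. Define
\begin{equation}\tag{$P_T$}\label{sdp}
\begin{aligned}
\rho_T:=\inf\quad&\langle\Sigma,A\rangle+\frac{\sigma^2}{T}\sum_{i}w_i+c\\
\text{s.t.}\quad&\begin{bmatrix}A+\diag(w)&b-e_i/2\\(b-e_i/2)^\top&c\end{bmatrix}\succeq0,\quad i=1,\dots,N,\\
&A\succeq0,\quad w\ge0,\quad b\in\R^N,\quad c\in\R .
\end{aligned}
\end{equation}
With $w=0$, this is the SDP of \citet{Rontsis} on the whole domain, up to sign and without the incumbent. The new variable $w$ allocates evaluations. By duality, $\rho_T$ is the largest optimistic expected maximum that is compatible with the kernel and too faint to observe:
\begin{equation}\label{dual}
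\rho_T=\max\Bigl\{\E\max_i\xi_i:\ \E\xi=0,\ \E\xi\xi^\top\preceq\Sigma,\ \E\xi_i^2\le\sigma^2/T\ \text{for all }i\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:sdp}
Let $D=2$ and $\mu=0$. There is a universal constant $C$ such that, for every $\Sigma\succeq0$:
\begin{enumerate}
\item[(i)] $r_T^*\ge\rho_T/8$.
\item[(ii)] If $T\ge C$ and $\rho_T\le\sigma/C$, then a single batch of at most $T$ evaluations, followed by maximization of a linear estimate of $f$, has simple regret at most $C\sqrt{\log N}\,\rho_T$ under every prior in $\mathcal P_2(0,\Sigma)$. The batch and the estimate are computable in polynomial time from a near-optimal solution of \eqref{sdp}.
\end{enumerate}
Part (i) remains true, with another constant, if the prior is restricted to mixtures of centered Gaussians.
\end{theorem}
\begin{proof}See Appendix \ref{app:sdp}.\end{proof}

If the condition on $\rho_T$ fails, then (i) says that the regret is at least $\sigma/(8C)$. Mixtures of centered Gaussians are symmetric and star-unimodal. Hence symmetry and unimodality, the two tightenings suggested by \citet{Rontsis}, change these bounds only by a constant.

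The natural next step is to fix higher moments. We study this on $\X=[0,1]^n$ under the following condition, in which $\HH$ is the RKHS of $\kappa$ and $H^\beta$ is the Sobolev space.

\begin{assumption}
For some $\nu>0$ and $\beta=\nu+n/2$, we have $\mu\in H^\beta(\X)$ and $\HH$ embeds continuously in $H^\beta(\X)$. Moreover, every $g\in H^\beta(\R^n)$ supported in $\X$ lies in $\HH$, with $\|g\|_\HH\le C\|g\|_{H^\beta(\R^n)}$.
\end{assumption}

This holds for the Mat\'ern-$\nu$ kernel, whose RKHS is $H^\beta(\X)$ with an equivalent norm. It also holds for Brownian motion, with $n=1$ and $\nu=1/2$. In the next two theorems and in Appendices \ref{app:upper}--\ref{app:marg}, the positive constants $c,C$ may depend on $n,\nu,D,\mu,\kappa,\sigma$, and may change from line to line. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption S hold and let $D\ge2$ be even. Put $s=\nu-n/D$ and $K=\lceil\log_2(D+1)\rceil$. For $s\ge0$, put
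\[
\alpha=\frac sn\quad\text{if }\sigma=0,\qquad \alpha=\frac{s}{2s+n}\quad\text{if }\sigma>0.
\]
\begin{enumerate}
\item[(i)] Let $s>0$ and let $T$ be large. One batch on a uniform grid has simple regret at most $CT^{-\alpha}$ if $\sigma=0$, and at most $C(\log T/T)^{\alpha}$ if $\sigma>0$. If $\sigma>0$, there is also a policy with $R_T\le CT^{1-\alpha}\log T$. These bounds hold under every prior in $\mathcal P_D(\mu,\kappa)$.
\item[(ii)] There is a single prior $\PP^\circ\in\mathcal P_D(\mu,\kappa)$, independent of $T$ and $\sigma$, with the following property. If $s\ge0$, then for all large $T$ every policy satisfies
\[
\min\Bigl\{r_T(\pi,\PP^\circ),\ \frac{R_T(\pi,\PP^\circ)}{T}\Bigr\}\ \ge\ T^{-\alpha}\exp\bigl(-C(\log T)^{1-1/K}\log\log T\bigr).
\]
If $s<0$, every policy has infinite expected regret for every $T$.
\end{enumerate}
In particular, $r_T^*=T^{-\alpha+o(1)}$ whenever $s>0$.
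\end{theorem}
\begin{proof}See Appendix \ref{app:upper} for (i) and Appendix \ref{app:lower} for (ii).\end{proof}

The lower bound applies even to a policy that knows $\PP^\circ$ and solves its dynamic program exactly. As $D\to\infty$, the exponents tend to those of the worst case over a H\"older ball of order $\nu$.

The reason is that moments bound the roughness of $f$ but say little about the size of its near-optimal set. Adaptive methods gain by discarding most of the domain. The paths that we construct have an almost flat top, on a scattered set that keeps a $T^{-o(1)}$ fraction of the volume. Narrow peaks can be hidden anywhere on this set.

Constraints that prevent ties behave differently. Let $\mathcal M_k(\mu,\kappa)$ be the set of laws of continuous random functions whose values at any $k$ points have the same joint distribution as under the GP.

\begin{theorem}\label{thm:marg}
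Let $\kappa$ be a Mat\'ern kernel with $\nu>2$, let $\mu\in H^\beta(\X)$, and let $\sigma>0$. There is $k=k(n,\nu)$ such that, for every $T\ge3$, some policy has $R_T\le C\sqrt T(\log T)^{(n+3)/2}$ under every prior in $\mathcal M_k(\mu,\kappa)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:marg}.\end{proof}

For the same kernels, Theorem \ref{thm:main} forces cumulative regret above $T^{(\nu+n)/(2\nu+n)}$ for every fixed $D$ and all large $T$.

\section{Examples}

\subsection{Brownian motion}

Table \ref{tab} compares Theorem \ref{thm:main} with the known Gaussian rates. In every column a gap remains between the limit $D\to\infty$ and the Gaussian prior.

\begin{table}[ht]
\centering
\caption{Optimal regret for the Brownian kernel, up to factors $T^{o(1)}$. The last row is due to \citet{Calvin} and \citet{WangTan}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Known about the prior & Simple, $\sigma=0$ & Simple, $\sigma>0$ & Cumulative, $\sigma>0$\\
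\midrule
4 moments & $T^{-1/4}$ & $T^{-1/6}$ & $T^{5/6}$\\
6 moments & $T^{-1/3}$ & $T^{-1/5}$ & $T^{4/5}$\\
$D$ moments, limit $D\to\infty$ & $T^{-1/2}$ & $T^{-1/4}$ & $T^{3/4}$\\
Exactly Gaussian & below every power & $T^{-1/2}$ & $T^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Mat\'ern 3/2 kernel}

This is the kernel used in the benchmarks of \citet{Rontsis}. With two moments and no noise, the minimax regret is $T^{-1+o(1)}$ in one dimension and $T^{-1/4+o(1)}$ in two. It is infinite in dimension four or more. Good performance on five- and six-dimensional problems therefore cannot be guaranteed from the prior mean and kernel alone.

\subsection{Linear objectives}

The factor $\sqrt{\log N}$ in Theorem \ref{thm:sdp} cannot be removed. Take $\X=\{\pm1\}^d$ and $f(x)=\delta\langle\theta,x\rangle$, where $\theta$ has independent random signs, $\delta=\sigma/\sqrt T$ and $T\ge C^2d$. The covariance has rank $d$, so \eqref{dual} and the Cauchy--Schwarz inequality give $\rho_T\le\delta\sqrt d$. Flipping one sign changes the law of the observations by at most $2$ in relative entropy. Assouad's lemma then gives $r_T^*\ge c\,\delta d$, and $d=\log_2N$.

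\section{Conclusions}

Mean--covariance ambiguity makes the multi-step problem tractable, and it does so by removing almost all the value of adaptivity for simple regret. For Mat\'ern kernels, higher moments do not restore that value at the level of exponents. Constraints on marginals do restore fast rates, which suggests building ambiguity sets that limit the probability of near-ties.

Some cases remain open. Theorem \ref{thm:sdp} does not cover arbitrary means or noiseless evaluations. We have not determined the subpolynomial factor in Theorem \ref{thm:main}, or whether the regret is finite when $s=0$.

\appendix

\section{Value of the Two-Moment Problem}\label{app:sdp}

This appendix proves Theorem \ref{thm:sdp}. Write $\delta^2=\sigma^2/T$ and $\osc(v)=\max_iv_i-\min_iv_i$. We need one published result, which extends the sparsification theorem of Batson, Spielman and Srivastava.

\begin{lemma}[\citealp{CNW}]\label{lem:cnw}
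Suppose $\|\sum_iu_iu_i^\top\|\le1$ and $\sum_i\|u_i\|^2\le d$, where $d\ge1$, and let $\varepsilon\in(0,1)$. One can compute in polynomial time weights $\tau_i\ge0$, of which $O(d/\varepsilon^2)$ are nonzero, such that $\|\sum_i(\tau_i-1)u_iu_i^\top\|\le\varepsilon$.
\end{lemma}

\paragraph{\it Proof of \eqref{dual}.}
The matrix constraints in \eqref{sdp} say that
\begin{equation}\label{major}
\max_iv_i\le v^\top\bigl(A+\diag(w)\bigr)v+2b^\top v+c\qquad\text{for all }v\in\R^N.
\end{equation}
Taking expectations shows that every $\xi$ in \eqref{dual} has $\E\max_i\xi_i\le\rho_T$.

Problem \eqref{sdp} is strictly feasible and bounded below, so its dual attains the value $\rho_T$. A dual solution consists of matrices $\bigl[\begin{smallmatrix}S_i&m_i\\m_i^\top&p_i\end{smallmatrix}\bigr]\succeq0$ with
\[
\sum_iS_i\preceq\Sigma,\quad \Bigl(\sum_iS_i\Bigr)_{jj}\le\delta^2,\quad\sum_im_i=0,\quad\sum_ip_i=1,\quad\sum_ie_i^\top m_i=\rho_T.
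\]
If $p_i=0$ then $m_i=0$, and otherwise $m_im_i^\top/p_i\preceq S_i$. So the vector $\xi$ that equals $m_i/p_i$ with probability $p_i$ is feasible in \eqref{dual} and attains $\rho_T$.\hfill$\square$

\medskip
If $\rho_T=0$, apply \eqref{dual} to a small multiple of $f$. This shows that $f$ is almost surely a constant function, so the regret is zero. We therefore assume $\rho_T>0$.

\paragraph{\it Proof of Theorem \ref{thm:sdp}(i).}
Let $\xi$ attain \eqref{dual} and put $\omega^2=\E\osc(\xi)^2$. Then $\omega\ge\E[\max_i\xi_i-\xi_1]=\rho_T$. Reweight the law of $\xi$ by $\osc(\xi)^2/\omega^2$, multiply $\xi$ by $\omega/\osc(\xi)$, and attach an independent random sign. The resulting vector $\xi'$ is symmetric, has $\osc(\xi')=\omega$ almost surely, and satisfies $\E\xi'\xi'^\top\preceq\E\xi\xi^\top$.

Fix a policy and let $f=\lambda\xi'$ with $0\le\lambda\le1$. Compare the real experiment with a reference experiment in which $f$ has the same law but the observations are pure noise. In the reference experiment all decisions are independent of $f$. By symmetry, the regret there has mean $\lambda\omega/2$. The relative entropy of the reference experiment with respect to the real one is
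\[
\sum_{t=1}^T\frac{\E_{\rm ref}f(x_t)^2}{2\sigma^2}\le\frac{\lambda^2}{2}.
\]
By Pinsker's inequality their total variation distance is at most $\lambda/2$. The regret lies in $[0,\lambda\omega]$, so its real mean is at least $\lambda(1-\lambda)\omega/2$. At $\lambda=1/2$ this is at least $\rho_T/8$.

This prior has a covariance $Q\preceq\Sigma$. Mix it, with weights $1-\eta$ and $\eta$, with the centered Gaussian of covariance $(\Sigma-(1-\eta)Q)/\eta$. The mixture lies in $\mathcal P_2(0,\Sigma)$. Regret is nonnegative, so letting $\eta\to0$ proves (i).

For the last assertion of the theorem, take $f=Z\xi'$ with $Z$ an independent standard normal. This is a mixture of centered Gaussians with covariance at most $\Sigma$. Conditioning on $\lambda=|Z|$ bounds its regret below by $\frac\omega2\E[|Z|(1-|Z|)_+]$, and the same mixing step applies.\hfill$\square$

\paragraph{\it Proof of Theorem \ref{thm:sdp}(ii).}
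Scaling $\xi$ in \eqref{dual} gives $\rho_{T'}\le\sqrt{T/T'}\,\rho_T$ for $T'\le T$. It is therefore enough to assume $\rho_T\le\sigma$ and to use $O(T)$ evaluations. The stated result follows on replacing $T$ by a small constant fraction of $T$.

Take a feasible point of \eqref{sdp} with $w>0$ and objective value $V\le2\rho_T$. Put $W=\diag(w)$, $M=A+W\succ0$ and $|w|=\sum_iw_i$. Adding \eqref{major} for $v$ and $-v$, and optimizing the scale of $v$, gives
\begin{equation}\label{oscbound}
\osc(v)^2\le16c\,v^\top Mv,\qquad\text{that is,}\qquad\|e_i-e_j\|_{M^{-1}}^2\le16c\ \text{ for all }i,j.
\end{equation}

\emph{The batch.} Let $\bar w=w/|w|$. Since $(\bar w^\top v)^2\le v^\top Wv/|w|$, we have $\|\bar w\|_{M^{-1}}^2\le1/|w|$. By \eqref{oscbound} and convexity, $\|e_i-\bar w\|_{M^{-1}}^2\le16c$. Also $c\,\delta^2|w|\le V^2/4\le\sigma^2$. Together these give
\[
\sum_iw_i\|e_i\|_{M^{-1}}^2\le32c|w|+2\le34T.
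\]
Apply Lemma \ref{lem:cnw} with $\varepsilon=1/4$ to
\[
u_i=\sqrt{w_i/2}\,\bigl(M^{-1/2}e_i,\ |w|^{-1/2}\bigr)\in\R^{N+1}.
\]
Both diagonal blocks of $\sum_iu_iu_i^\top$ have norm at most $1/2$, so the norm hypothesis holds. The weights $w_i'=\tau_iw_i$ have $O(T)$ nonzero entries. With $W'=\diag(w')$, the two diagonal blocks of the conclusion give
\[
M':=A+W'\succeq M/2,\qquad |w'|\le3|w|/2.
\]
Evaluate point $i$ exactly $\lceil Tw_i'/|w|\rceil$ times. This uses $O(T)$ evaluations.

\emph{The estimate.} Let $\bar y_i=f(i)+\zeta_i$ be the sample means at the evaluated points. Recommend a maximizer of $\hat f=M'^{-1}W'\bar y$. The regret is at most $\osc(\hat f-f)$, and
\[
\hat f-f=-M'^{-1}Af+M'^{-1}W'\zeta.
\]
Since $AM'^{-1}A\preceq A$, inequality \eqref{oscbound} bounds the expected oscillation of the first term by
\[
\sqrt{32c\,\E f^\top Af}=\sqrt{32c\langle\Sigma,A\rangle}\le3V.
\]
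The variance of $\zeta_i$ is at most $\delta^2|w|/w_i'$. So the second term is Gaussian with covariance at most $\delta^2|w|M'^{-1}$. Each difference of its coordinates has variance at most $32c\,\delta^2|w|\le8V^2$. There are at most $N^2$ differences, so its expected oscillation is at most $6V\sqrt{\log N}$.\hfill$\square$

\section{Upper Bounds for Higher Moments}\label{app:upper}

This appendix proves Theorem \ref{thm:main}(i). We first set up a multiscale expansion with \emph{nonnegative} basis functions, which the lower bound will also use.

Fix an integer $r\ge\beta+3$. Let $B$ be the tensor-product cardinal B-spline of coordinate degree $r-1$, supported on $[0,r]^n$. Fix $l_0$ with $r2^{-l_0}\le1/4$. For $l\ge l_0$ and $i\in\mathbb Z^n$, put
\[
B_{l,i}(x)=B(2^lx-i),\qquad\varphi_{l,i}=2^{-l\nu}B_{l,i}.
\]
We keep the at most $C2^{ln}$ indices $i$ for which $B_{l,i}$ is not identically zero on $\X$. We use the following standard facts. The $B_{l,i}$ are nonnegative and sum to one on $\X$. Their spans $V_l$ increase with $l$. On each dyadic cell of side $2^{-l}$, those that do not vanish form a basis of the polynomials of coordinate degree below $r$.

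For each $(l,i)$, choose such a cell inside $\X\cap\operatorname{supp}B_{l,i}$. Interpolate a function $g$ by such a polynomial at the $r^n$ equispaced grid points of the cell. Let $c_{l,i}(g)$ be the coefficient of $B_{l,i}$ in the interpolant, and put $\Pi_lg=\sum_ic_{l,i}(g)B_{l,i}$. This is a quasi-interpolant in the sense of \citet{Lyche}. It is a projection onto $V_l$, it is bounded in the supremum norm uniformly in $l$, and it reads $g$ on a uniform grid of at most $C2^{ln}$ points.

\begin{lemma}\label{lem:exp}
There are linear functionals $a_{l,i}$, each involving at most $2r^{3n}$ point values, such that every continuous $g$ has the uniformly convergent expansion
\[
g=\sum_{l\ge l_0}\sum_ia_{l,i}(g)\varphi_{l,i},
\]
whose partial sum over $l\le J$ is $\Pi_Jg$. If $g$ is Gaussian with mean $\mu$ and covariance $\kappa'\preceq\kappa$, then $a_{l,i}(g)$ has mean and variance bounded in absolute value by $C$. For $z\ge1$,
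\begin{equation}\label{coef}
\PP\bigl(|a_{l,i}(g)|\le C\sqrt{l+z}\ \text{ for all }l,i\bigr)\ge1-e^{-z}.
\end{equation}
\end{lemma}
\begin{proof}
Set $\Pi_{l_0-1}=0$ and $a_{l,i}(g)=2^{l\nu}c_{l,i}(g-\Pi_{l-1}g)$. The level-$l$ sum is then $\Pi_lg-\Pi_{l-1}g$. The operator $\Pi_l$ is local and reproduces polynomials. So $|g-\Pi_lg|(x)$ is at most $C$ times the error of best polynomial approximation on the points of $\X$ within sup-distance $r2^{-l}$ of $x$. This tends to zero uniformly for continuous $g$. By the Bramble--Hilbert lemma \citep{Dupont} and Sobolev embedding, it is at most $C2^{-l\nu}\|g\|_{H^\beta}$ for $g\in H^\beta$. Hence $|a_{l,i}(g)|\le C\|g\|_{H^\beta}$.

In the Gaussian case, the mean is $a_{l,i}(\mu)$ and the variance is at most $\sup_{\|h\|_\HH\le1}a_{l,i}(h)^2$. Both are bounded by Assumption S. A union bound gives \eqref{coef}.
\end{proof}

\paragraph{\it Proof of Theorem \ref{thm:main}(i).}
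Under any prior in $\mathcal P_D$, the moment $\E\,a_{l,i}(f)^D$ has its Gaussian value. Thus $\E\max_i|a_{l,i}(f)|\le C2^{ln/D}$. Summing over levels gives
\[
\E\|f\|_\infty\le C,\qquad\E\|f-\Pi_Jf\|_\infty\le C2^{-Js}.
\]

\emph{Simple regret.} Spread the evaluations evenly over the grid read by $\Pi_J$. Apply $\Pi_J$ to the sample means and recommend a maximizer of the result. The regret is at most twice the uniform error, so
\[
r_T\le C2^{-Js}+C\sigma\sqrt{J2^{Jn}/T}.
\]
Choose $2^{Jn}\asymp T$ if $\sigma=0$, and $2^{J(2s+n)}\asymp T/\log T$ if $\sigma>0$.

\emph{Cumulative regret.} We use phased elimination, which tolerates an unknown approximation error \citep{LSW}. Choose $2^{J(2s+n)}\asymp T$. Each closed dyadic cell of side $2^{-J}$ keeps a compact set of active points, initially the whole cell.

In phase $j=1,2,\dots$, restrict the polynomials of coordinate degree below $r$ to each nonempty active set. Choose at most $r^n$ active nodes that maximize the absolute interpolation determinant of a basis. By Cramer's rule, the Lagrange functions are bounded by one on the active set. Evaluate each node $2^j$ times and let $\hat f$ interpolate the sample means. Put
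\[
\tau_j=r^n\sigma\sqrt{6\cdot2^{-j}\log T},\qquad \chi=(1+r^n)\|f-\Pi_Jf\|_\infty.
\]
Deactivate the points where $\hat f$ is more than $2\tau_j$ below its maximum over all active sets.

The function $\Pi_Jf$ is a polynomial on each cell. So, given $f$, with probability at least $1-2T^{-2}$ we have $|\hat f-f|\le\tau_j+\chi$ on the active sets in every completed phase. If the best active point is removed, the maximizer of $\hat f$ is worse than it by at most $2\chi$. The best active value therefore drops by at most $2\chi$ per phase, and every point active after phase $j$ has regret at most $4\tau_j+2j\chi$.

There are $O(\log T)$ phases, and phase $j$ uses at most $\min\{T,r^n2^{Jn+j}\}$ evaluations. Summing, and including the first phase and the failure event, gives
\[
R_T\le C\Bigl(2^{Jn}+\sqrt{2^{Jn}T\log T}+T2^{-Js}\log T\Bigr)\le CT^{1-\alpha}\log T.
\]
This completes the proof.\hfill$\square$

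\section{A Prior with Gaussian Moments and a Flat Top}\label{app:lower}

This appendix proves Theorem \ref{thm:main}(ii), using three auxiliary results. Say that a law on $\R^m$ \emph{matches to order $d$} if its moments of total degree at most $d$ are those of $\mathcal N(0,I)$. Equivalently, the normalized Hermite polynomials $h_\iota$ with $1\le|\iota|\le d$ have mean zero.

Let $\gamma$ be the Gauss--Hermite quadrature law with $D+1$ nodes. It matches to order $2D+1$ and is supported in an interval $[-G,G]$ with $G\ge1$. The first result is a real-valued, quantitative form of the doubling step of \citet{BGP}.

\begin{lemma}\label{lem:double}
There is $c_D\in(0,1/2]$ such that the following holds for $m,M\ge1$ and $0<\varepsilon\le c_D(mM)^{-D}$.
\begin{enumerate}
\item[(a)] Every law $\QQ$ on $[-M,M]^{m'}$ with $m'\le m$ has a companion law $\QQ'$ on $[-G,G]^{m'}$ such that $\varepsilon\QQ+(1-\varepsilon)\QQ'$ matches to order $D$.
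\item[(b)] If any finite number of such laws $\QQ_1,\QQ_2,\dots$ match to order $d\le D$, then
\[
\varepsilon\bigotimes_j\QQ_j+(1-\varepsilon)\bigotimes_j\QQ_j'
\]
matches to order $\min\{2d+1,D\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give $\QQ'$ the density
\[
1-\frac{\varepsilon}{1-\varepsilon}\sum_{1\le|\iota|\le D}(\E_\QQ h_\iota)\,h_\iota
\]
with respect to $\gamma^{\otimes m'}$. The sum has at most $(2m)^D$ terms. On $[-G,G]^{m'}$ each is bounded by $M^D$ times a constant depending only on $D$. So the density is nonnegative if $c_D$ is small. The $h_\iota$ with $|\iota|\le D$ are orthonormal under $\gamma^{\otimes m'}$. Hence $\QQ'$ is a probability law, and
\begin{equation}\label{cancel}
\E_{\QQ'}h_\iota=-\frac{\varepsilon}{1-\varepsilon}\,\E_\QQ h_\iota,\qquad1\le|\iota|\le D.
\end{equation}
This proves (a).

For (b), let $1\le|\iota|\le\min\{2d+1,D\}$. If $h_\iota$ involves the coordinates of only one factor, its mean vanishes by \eqref{cancel}. Otherwise it has degree between $1$ and $d$ in some factor $j$. That part has mean zero under $\QQ_j$, and also under $\QQ_j'$ by \eqref{cancel}. Both product measures then give $h_\iota$ mean zero.
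\end{proof}

The useful feature of (b) is that $\varepsilon$ does not depend on the number of factors. We exploit this across scales. Identify $(l,i)$ with the dyadic cell $2^{-l}(i+[0,1)^n)$, and define
\[
\Lambda_J=\{(l,i):\ l_0\le l<J,\ \operatorname{supp}B_{l,i}\subseteq\X\}.
\]

\begin{lemma}\label{lem:flat}
Let $J$ be large, and let $G\le u_\lambda\le J$ for $\lambda\in\Lambda_J$. There is a random vector $(\theta_\lambda)_{\lambda\in\Lambda_J}$ that matches to order $D$, satisfies $\theta_\lambda\le u_\lambda$ almost surely, and has the following property. For every cube $Z$ of side $r2^{-J}$,
\[
\PP\bigl(\theta_\lambda=u_\lambda\text{ whenever }\operatorname{supp}B_\lambda\text{ meets }Z\bigr)\ \ge\ p_J:=\exp\bigl(-CJ^{1-1/K}\log J\bigr).
\]
The law of $\theta$ depends measurably on $u$.
\end{lemma}
\begin{proof}
Let $q=\lceil J^{1/K}\rceil$. For $k=0,\dots,K$, cut the levels into bands $[jq^k,(j+1)q^k)$. A \emph{$k$-block} consists of the indices of $\Lambda_J$ in one band that have the same dyadic ancestor at level $jq^k$. The $0$-blocks are single indices. For $k\ge1$, each $k$-block is a union of $(k-1)$-blocks. A $k$-block has at most $2^{nq^k}$ elements.

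Give the $0$-block $\{\lambda\}$ the point mass at $u_\lambda$. Give each $k$-block the law obtained from its $(k-1)$-blocks by Lemma \ref{lem:double}(b), with
\[
\varepsilon_k=c_D\bigl(2^{nq^{k-1}}J\bigr)^{-D}.
\]
By induction, each coordinate either equals $u_\lambda$ or lies in $[-G,G]$, and each $k$-block matches to order $\min\{2^k-1,D\}$. Since $q^K\ge J$, the whole of $\Lambda_J$ is one $K$-block. Let $\theta$ have its law. As $2^K-1\ge D$, this matches to order $D$. The construction is explicit and hence measurable in $u$.

We can sample $\theta$ using one independent coin for each $k$-block with $k\ge1$. The coin shows heads with probability $\varepsilon_k$, and heads selects the first component of the mixture. If the coins of all $K$ blocks containing $\lambda$ show heads, then $\theta_\lambda=u_\lambda$.

Suppose $\operatorname{supp}B_{l,i}$ meets $Z$. For each $l'\le l$, the level-$l'$ ancestor of $(l,i)$ lies within sup-distance $2r2^{-l'}$ of the center of $Z$. So in each band these indices occupy at most $(4r+2)^n$ blocks. There are at most $q^{K-k}$ bands of height $q^k$. The probability $p$ that all these blocks show heads therefore satisfies
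\[
\log\frac1p\le(4r+2)^n\sum_{k=1}^Kq^{K-k}\log\frac1{\varepsilon_k}\le C\sum_{k=1}^Kq^{K-k}q^{k-1}\log J\le CJ^{1-1/K}\log J.\qedhere
\]
\end{proof}

The last auxiliary result splits independent spline coefficients off the GP.

\begin{lemma}\label{lem:split}
There is $b>0$ such that $\kappa-b^2\sum_{\lambda\in\Lambda}\varphi_\lambda\otimes\varphi_\lambda$ is positive semidefinite for every finite set $\Lambda$ of indices whose splines are supported in $\X$.
\end{lemma}
\begin{proof}
For $v\in\R^\Lambda$, let $v_l$ be its level-$l$ part and put $g_l=\sum_iv_{l,i}\varphi_{l,i}$. Scaling and bounded overlap give $\|g_l\|_{H^\tau(\R^n)}\le C2^{l(\tau-\beta)}\|v_l\|$ for $\tau=0$ and $\tau=r-1$. Interpolation extends this to all $\tau$ in between. For $l\le l'$,
\[
|\langle g_l,g_{l'}\rangle_{H^\beta}|\le\|g_l\|_{H^{\beta+1/2}}\|g_{l'}\|_{H^{\beta-1/2}}\le C2^{-(l'-l)/2}\|v_l\|\|v_{l'}\|.
\]
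Summing and using Assumption S gives $\|\sum_\lambda v_\lambda\varphi_\lambda\|_\HH\le\|v\|/b$, with $b$ independent of $\Lambda$. For any finite combination $L$ of point evaluations,
\[
b^2\sum_\lambda L(\varphi_\lambda)^2=\sup_{\|v\|\le1}L\Bigl(b\sum_\lambda v_\lambda\varphi_\lambda\Bigr)^2\le\sup_{\|h\|_\HH\le1}L(h)^2.
\]
The right side is the variance of $L$ under $\kappa$.
\end{proof}

\paragraph{\it Proof of Theorem \ref{thm:main}(ii).}
We build a prior $\PP_J$ for each large $J$ and then mix these priors.

\emph{Step 1: the prior.} Call $j\in r\mathbb Z^n$ a \emph{site} if the open cube $Z_j=\{B_{J,j}>0\}$ lies in $[1/4,3/4]^n$. These cubes are disjoint, and their number is $N_J\asymp2^{Jn}$. Put
\[
m=\lfloor p_JN_J/2\rfloor,\qquad t=(c_Dm)^{1/D}.
\]
Since $p_J=2^{-o(J)}$, both $m$ and $t$ grow exponentially in $J$. Define
\begin{equation}\label{prior}
f=g+b\sum_{\lambda\in\Lambda_J}\theta_\lambda\varphi_\lambda+b\sum_{\text{sites }j}\eta_j\varphi_{J,j},
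\end{equation}
with the following three ingredients.

First, $g$ is Gaussian with mean $\mu$ and covariance $\kappa-b^2\sum\varphi\otimes\varphi$, where the sum runs over all the splines in \eqref{prior}. Lemma \ref{lem:split} shows that this is a covariance. The process has a continuous version by Kolmogorov's criterion, since its covariance is dominated by $\kappa$ and $\HH$ embeds in a H\"older space. By \eqref{coef}, for a constant $C_1$ independent of $J$, the event
\[
\mathcal E=\{|a_{l,i}(g)|\le C_1\sqrt l\ \text{ for all }l,i\}
\]
has probability at least $1/2$.

Second, put $U=C_1\sqrt J+bG$ and $u_\lambda=(U-a_\lambda(g))/b$. On $\mathcal E$ we have $G\le u_\lambda\le J$ for $\lambda\in\Lambda_J$, once $J$ is large. Given $g$, draw $\theta$ from Lemma \ref{lem:flat} if $\mathcal E$ holds, and from $\gamma^{\otimes\Lambda_J}$ otherwise.

Third, let $S_j$ be Bernoulli variables of mean $1/m$. Let $\eta_j'\in[-G,G]$ follow the companion of the point mass at $t$, given by Lemma \ref{lem:double}(a) in dimension one with $\varepsilon=1/m$. All these variables are independent of each other and of $(g,\theta)$. Set $\eta_j=t$ if $S_j=1$, and $\eta_j=\eta_j'$ otherwise. We say that site $j$ \emph{has a peak} when $S_j=1$.

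Given $g$, the vector $(\theta,\eta)$ matches to order $D$. A product of at most $D$ values of $f$ is, given $g$, a polynomial of degree at most $D$ in $(\theta,\eta)$. Its mean is thus unchanged if $(\theta,\eta)$ is replaced by independent standard normals. That replacement turns \eqref{prior} into the GP. So the law $\PP_J$ of $f$ lies in $\mathcal P_D(\mu,\kappa)$.

\emph{Step 2: the flat top.} Work on $\mathcal E$ and expand $g$ by Lemma \ref{lem:exp}. At levels $l<J$, the coefficient of $\varphi_\lambda$ in \eqref{prior} is $a_\lambda(g)+b\theta_\lambda$ if $\lambda\in\Lambda_J$, and $a_\lambda(g)$ otherwise. It is always at most $U$, and it equals $U$ when $\theta_\lambda=u_\lambda$. The B-splines are nonnegative and sum to one. So at every point these levels contribute at most
\[
F:=U\sum_{l_0\le l<J}2^{-l\nu}.
\]
Call site $j$ \emph{flat} if the event of Lemma \ref{lem:flat} holds for $Z_j$. By the choice of $l_0$, every spline of level below $J$ that meets $Z_j$ is indexed in $\Lambda_J$. Hence on a flat site the contribution is exactly $F$.

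The levels $l\ge J$ of $g$ contribute at most $C\sqrt J\,2^{-J\nu}$ in absolute value. It follows that
\begin{align*}
f(x)&\le F+C\sqrt J\,2^{-J\nu}&&\text{if $x$ is not in a site with a peak,}\\
\max f&\ge F+(ct-C\sqrt J)\,2^{-J\nu}&&\text{if some flat site has a peak.}
\end{align*}
For large $J$ these bounds differ by at least $ct2^{-J\nu}$.

Given $g$ with $\mathcal E$ holding, the expected fraction of flat sites is at least $p_J$. So this fraction is at least $p_J/2$ with probability at least $p_J/2$. Let $\mathcal F$ be the event that $\mathcal E$ holds and at least $m$ sites are flat. Then $\PP_J(\mathcal F)\ge p_J/4$.

\emph{Step 3: peaks are hard to find.} Fix a policy and condition on $(g,\theta,\eta')$, with $\mathcal F$ holding. Only the independent variables $S_j$ remain unknown. Some flat site has a peak with probability at least $1-(1-1/m)^m\ge1-1/e$.

Changing $S_j$ changes $f$ only on $Z_j$, and by at most $\Delta:=b(t+G)2^{-J\nu}\le C2^{-Js}$. Let $T_j$ count the evaluations in $Z_j$, and let $E_j=\{\hat x\in Z_j\}$. Write $\PP_j^0$ and $\PP_j^1$ for the laws given $S_j=0$ and $S_j=1$. Put $\zeta=\min\{1,\Delta^2/\sigma^2\}$, with $\zeta=1$ if $\sigma=0$. We claim that
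\begin{equation}\label{change}
\PP_j^1(E_j)\le2\PP_j^0(E_j)+\zeta\,\E_j^0T_j.
\end{equation}
The two runs can be coupled to agree until the first evaluation in $Z_j$, which proves the claim with $1$ in place of $\zeta$. If $\sigma>0$, the relative entropy of the run under $\PP_j^0$ with respect to the run under $\PP_j^1$ is at most $\Delta^2\E_j^0T_j/(2\sigma^2)$. Relative entropy dominates the squared Hellinger distance, and hence $\bigl(\PP_j^1(E_j)^{1/2}-\PP_j^0(E_j)^{1/2}\bigr)^2$. This proves the claim with $\Delta^2/\sigma^2$ in place of $\zeta$.

The event $S_j=0$ has probability at least $1/2$. Therefore $\sum_j\PP_j^0(E_j)\le2$ and $\sum_j\E_j^0T_j\le2T$. By \eqref{change}, the probability that $\hat x$ lies in a site with a peak is
\[
\frac1m\sum_j\PP_j^1(E_j)\le\frac{4+2\zeta T}{m}.
\]
This is at most $1/4$ provided that
\begin{equation}\label{cond}
m\ge16+8\zeta T.
\end{equation}
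In that case, with conditional probability at least $1-1/e-1/4>1/3$, some flat site has a peak and $\hat x$ misses every peak. Step 2 now gives
\begin{equation}\label{lowJ}
r_T(\pi,\PP_J)\ge c\,p_J\,t\,2^{-J\nu}\ge c\,p_J^2\,2^{-Js}.
\end{equation}

\emph{Step 4: one prior for all budgets.} Let $\PP^\circ$ be the mixture of the $\PP_J$ over all large $J$, with weights proportional to $J^{-2}$. It lies in $\mathcal P_D(\mu,\kappa)$. Regret is nonnegative, so \eqref{lowJ} gives
\[
r_T(\pi,\PP^\circ)\ge cJ^{-2}p_J^2\,2^{-Js}\qquad\text{for every $J$ satisfying \eqref{cond}.}
\]
If $s<0$, all large $J$ satisfy \eqref{cond} and the right side tends to infinity.

If $s\ge0$, put $\ell=(\log T)^{1-1/K}\log\log T$ and choose
\[
J=\Bigl\lceil\frac{\log_2T}{n}+C_2\ell\Bigr\rceil\ \text{ if }\sigma=0,\qquad
J=\Bigl\lceil\frac{\log_2T}{2s+n}+C_2\ell\Bigr\rceil\ \text{ if }\sigma>0.
\]
For large $T$ we have $J\le2\log_2T$. Hence $p_J\ge e^{-C\ell}$, with $C$ independent of $C_2$. Since $m\ge cp_J2^{Jn}$ and $\Delta\le C2^{-Js}$, condition \eqref{cond} holds once $C_2$ is large enough. This gives $r_T(\pi,\PP^\circ)\ge T^{-\alpha}e^{-C\ell}$.

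Finally, recommending one of $x_1,\dots,x_T$ uniformly at random has simple regret $R_T/T$. The same bounds therefore hold for $R_T/T$.\hfill$\square$

\section{Regret under Gaussian Marginals}\label{app:marg}

This appendix proves Theorem \ref{thm:marg}. The policy refines a grid around near-optimal points, as in \citet{Freitas} and \citet{Scarlett18}. The point to check is that its analysis needs only marginals of bounded dimension.

\paragraph{\it Proof of Theorem \ref{thm:marg}.}
Take $k=2r^{3n}\ge n+1$. Each $a_{l,i}(f)$ then has its Gaussian law. So $\E\|f\|_\infty^2\le C$, and \eqref{coef} holds for $f$, because its proof is a union bound. Use it with $z=4\log T$. Since $\nu>2$, the expansion can be differentiated twice. On an event $\mathcal E$ of probability at least $1-T^{-4}$ we get
\[
|f|\le H,\qquad|v^\top\nabla^2f\,v|\le H\|v\|_\infty^2,\qquad H=C\sqrt{\log T}\ge1.
\]
The complement of $\mathcal E$ contributes $O(1)$ to $R_T$.

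\emph{The policy.} Let $\X_l=2^{-l}\mathbb Z^n\cap\X$ and $\epsilon_l=H4^{-l}$. Let $L$ be the first level with $4^{-L}\le T^{-1/2}$. Stage $l=0,\dots,L$ starts with a set of candidates in $\X_l$, which is all of $\X_0$ for $l=0$. In round $u=1,2,\dots$ of the stage, evaluate each remaining candidate once and put $w_u=\sigma\sqrt{8\log T/u}$. Drop the candidates whose sample mean in this stage is more than $2w_u+\epsilon_l$ below the best. End the stage after the first round with $w_u\le\epsilon_l$. The next candidates are the points of $\X_{l+1}$ within sup-distance $2^{-l}$ of a survivor. After stage $L$, evaluate one survivor repeatedly. Stop whenever the budget runs out.

\emph{Cost of a candidate.} Given $f$, all sample means are within $w_u$ of the truth with probability at least $1-2T^{-2}$. The failure event contributes $O(1)$, so assume this accuracy and $\mathcal E$.

Round a fixed maximizer to a nearest point $x_l^*\in\X_l$. Its boundary coordinates do not move, and the gradient at the maximizer vanishes in the other coordinates. So $x_l^*$ has regret at most $\epsilon_l$ and is never dropped. By induction, it is a candidate in every stage. A survivor of round $u$ therefore has regret at most $4w_u+2\epsilon_l$, and a survivor of the stage has regret at most $6\epsilon_l$. Summing over rounds, each candidate costs at most
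\[
2H+C\log T/\epsilon_l\le2H+C\sqrt T\log T/H.
\]

\emph{Number of candidates.} Put $h=2^{-l}$. Let $x\in\X_l$ have regret at most $6\epsilon_l$, and suppose $n'$ of its coordinates lie in $(0,1)$. For each such coordinate $j$, the two differences $f(x\pm he_j)-f(x)$ are at most $6\epsilon_l$, and their sum is at least $-\epsilon_l$. Hence
\[
\bigl|f(x+he_j)-f(x)\bigr|/h\le7Hh.
\]
For fixed $x$, these $n'$ quotients involve at most $n+1$ points, so they are jointly Gaussian. Their covariance is at least $cI$. Indeed, their combination with coefficients $v$ takes the value $\|v\|^2$ on the linear function $\langle v,\cdot\rangle$, whose norm in $\HH$ is at most $C\|v\|$.

The displayed inequalities thus hold together with probability at most $(CHh)^{n'}$. There are at most $Ch^{-n'}$ grid points with $n'$ interior coordinates. So the expected number of survivors on the good events is at most $CH^n$, and each survivor produces at most $5^n$ candidates. Altogether,
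\[
R_T\le C(L+1)H^n\bigl(H+\sqrt T\log T/H\bigr)+6\epsilon_LT+C\le C\sqrt T(\log T)^{(n+3)/2}.
\]
This completes the proof.\hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem[Benjamini et~al.(2012)]{BGP} I.~Benjamini, O.~Gurel-Gurevich and R.~Peled. On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
\bibitem[Bull(2011)]{Bull} A.~D. Bull. Convergence rates of efficient global optimization algorithms. \emph{Journal of Machine Learning Research}, 12, 2011.
\bibitem[Calvin et~al.(2017)]{Calvin} J.~M. Calvin, M.~Hefter and A.~Herzwurm. Adaptive approximation of the minimum of Brownian motion. \emph{Journal of Complexity}, 39, 2017.
\bibitem[Cohen et~al.(2016)]{CNW} M.~B. Cohen, J.~Nelson and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem[de~Freitas et~al.(2012)]{Freitas} N.~de~Freitas, A.~Smola and M.~Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. \emph{ICML}, 2012.
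\bibitem[Donoho(1994)]{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.
\bibitem[Dupont and Scott(1980)]{Dupont} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Mathematics of Computation}, 34, 1980.
\bibitem[Iwazaki(2025)]{Iwazaki} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem[Lattimore et~al.(2020)]{LSW} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Liu et~al.(2021)]{LiuWang} Y.~Liu, Y.~Wang and A.~Singh. Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}, 2021.
\bibitem[Liu et~al.(2022)]{LiuDevraj} Y.~Liu, A.~M. Devraj, B.~Van~Roy and K.~Xu. Gaussian imagination in bandit learning. arXiv:2201.01902, 2022.
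\bibitem[Lyche and Schumaker(1975)]{Lyche} T.~Lyche and L.~L. Schumaker. Local spline approximation methods. \emph{Journal of Approximation Theory}, 15, 1975.
\bibitem[Ma and Scarlett(2026)]{Ma} C.~Ma and J.~Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
\bibitem[Novak(1996)]{Novak} E.~Novak. On the power of adaption. \emph{Journal of Complexity}, 12, 1996.
\bibitem[Ritter(1990)]{Ritter} K.~Ritter. Approximation and optimization on the Wiener space. \emph{Journal of Complexity}, 6, 1990.
\bibitem[Rontsis et~al.(2017)]{Rontsis} N.~Rontsis, M.~A. Osborne and P.~J. Goulart. Distributionally ambiguous optimization for batch Bayesian optimization. arXiv:1707.04191, 2017.
\bibitem[Scarlett(2018)]{Scarlett18} J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
\bibitem[Scarlett et~al.(2017)]{Scarlett17} J.~Scarlett, I.~Bogunovic and V.~Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
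\bibitem[Simchowitz et~al.(2021)]{Simchowitz} M.~Simchowitz, C.~Tosh, A.~Krishnamurthy, D.~Hsu, T.~Lykouris, M.~Dud\'ik and R.~E. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509, 2021.
\bibitem[Vakili et~al.(2021)]{Vakili} S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia and D.~Shiu. Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262, 2021.
\bibitem[Wang et~al.(2018)]{WangBala} Y.~Wang, S.~Balakrishnan and A.~Singh. Optimization of smooth functions with noisy observations: local minimax rates. \emph{NeurIPS}, 2018.
\bibitem[Wang et~al.(2022)]{WangTan} Z.~Wang, V.~Y.~F. Tan and J.~Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. \emph{IEEE Transactions on Signal Processing}, 70, 2022.
\end{thebibliography}

\end{document}
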